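# An Inverse Theorem for Persistent Laplacian Spectra, with Application to Online Change-Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistent Laplacian spectra separate some point clouds that persistent homology cannot. We ask how much of the data they retain, and we prove an inverse theorem for all finite metric spaces. Let edges enter the Vietoris–Rips filtration one at a time, with ties broken arbitrarily. Suppose that two $m$-point spaces have the same persistent Laplacian spectra in degrees zero and one at all pairs of steps. Then one bijection matches their Vietoris–Rips graphs at every step, up to $O(m^{2-1/500})$ edges. No assumption on dimension or genericity is needed. Exact recovery is impossible in general, and the theorem fails for barcodes combined with all single-scale invariants. Statistical results follow on any complete separable metric space. For stationary ergodic data, the spectra of long windows detect every change in the isometry class of the marginal law. For independent data, their Kullback–Leibler information per observation converges to the raw-data divergence minimized over the post-change isometry class. If the pre-change law is also known, cumulative sum charts on these spectra attain the first-order minimax delay over that class.

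## 1. Introduction

An online change-point procedure should react quickly while keeping its average run length (ARL) above a prescribed level $\mathcal A$. For independent observations, the best worst-case delay is asymptotically $\log\mathcal A$ divided by the Kullback–Leibler (KL) divergence between the two states. The cumulative sum (CUSUM) procedure attains this delay (Page, 1954; Lorden, 1971). A procedure that first replaces the data by features can use only the divergence that the features retain.

Nie and Yue (2026) proposed PL-CUSUM, which monitors persistent Laplacian (PL) spectra of window point clouds. They constructed tree-shaped clouds that have equal persistent Betti numbers and unequal spectra. They also proved delay bounds of matching order among procedures that observe the same features. These results leave the price of the features open. The spectra might miss large differences between clouds, and a detector that is optimal for the features might be slow for the data.

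We show that the full family of spectra misses very little. Consider the filtration in which edges enter one at a time. If two $m$-point metric spaces have the same PL spectra in degrees zero and one at all scale pairs, then some bijection between them has mean distance distortion at most $Cm^{-1/500}$ times the diameter. The constant $C$ is absolute. Thus, the result covers clouds whose dimension exceeds their size, samples from singular distributions, and non-Euclidean data. The proof shows that second differences of PL determinants reveal which edges share a vertex.

The inverse theorem identifies the statistical value of the spectra. For stationary ergodic data, long windows separate any two marginal laws that are not isometric. For independent data, the spectra retain asymptotically the largest KL rate available to a statistic of pairwise distances. When the pre-change law is known, one spectral procedure is first-order minimax for every post-change isometry class with positive finite rate. The comparison is with all procedures that see the raw observations. These results use all scale pairs and untruncated spectra. They do not concern the single scale pair and linear score in the implementation of Nie and Yue.

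## 2. Related Work

***Persistent Laplacians.*** These operators were developed by Wang et al. (2020) and Mémoli et al. (2022). The latter paper relates them to Schur complements and effective resistance. Kirchner and Vittorietti (2026) described how the operators change between neighbouring scale pairs. Grlj and Lauda (2026) found empirically that summaries based on pseudo-determinants retain much of their predictive value. Ji et al. (2025) compared the expressive power of spectral and topological graph descriptors. We know of no earlier reconstruction theorem for PL spectra that covers all finite metric spaces.

***Inverse problems for point clouds.*** Boutin and Kemper (2004) proved that the unlabelled distances determine a generic configuration of $m\ge d+2$ points in $\mathbb R^d$. The spectra contain these distances, so reconstruction was already known in that case. The argument gives nothing for non-generic clouds or for $m\le d+1$. Beers et al. (2024) gave rigidity conditions under which a generic Euclidean cloud is determined by its barcodes. Solomon et al. (2021) proved inverse theorems from the diagrams of many labelled subsets. Vishwanath et al. (2020) described families of distributions with the same limiting Betti numbers. The closest question is that of Mordant and Munk (2022, Section 3.5), who asked what the graph Laplacian spectra at all scales reveal about a finite metric space. We show that these spectra are insufficient even for approximate recovery, and that adding the persistent spectra of degree one suffices.

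***Sources of the techniques.*** The pairing lemma of Cohen-Steiner et al. (2006) reads persistence pairs from second differences of ranks. We use determinants in a similar way. Lemma 2 is the graph form of the determinant bound for online leverage scores (Cohen et al., 2016). Recovering vertices from adjacent edges goes back to Whitney (1932). Here only part of the adjacency relation is available, and it contains errors. Our large-deviation tests follow the idea of Hoeffding (1965).

## 3. Method

### 3.1 Point Clouds and Spectral Records

A *cloud* $X$ is a pseudometric space $(X,d)$ with $m\ge3$ points, together with an ordering $e_1,\dots,e_N$ of its $N=\binom m2$ edges by nondecreasing length $\varepsilon_1\le\dots\le\varepsilon_N$. Ties may be broken in any way. We call $a$ the *label* of $e_a$. The words "earlier", "later" and "last" refer to labels.

Let $K_a$ be the clique complex with all $m$ vertices and edges $e_1,\dots,e_a$. If the distances are distinct, these are exactly the Vietoris–Rips complexes of $X$. Let $C_q^a$ be the real $q$-chains of $K_a$, with orthonormal oriented simplices. For $a\le b$, let $\delta^{a,b}$ be the restriction of $\partial$ to $\{\xi\in C_2^b:\partial\xi\in C_1^a\}$. The persistent Laplacian of degree one is
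$$
\mathcal L_1^{a,b}=U^{a,b}+(\partial_1^a)^*\partial_1^a,\qquad U^{a,b}=\delta^{a,b}(\delta^{a,b})^*.
$$
In degree zero, $\mathcal L_0^{a,b}$ is the graph Laplacian of $K_b$.

The *spectral record* $\Phi(X)$ consists of the scales $\varepsilon_a$ and the eigenvalues of all $\mathcal L_0^{a,b}$ and $\mathcal L_1^{a,b}$. It contains no eigenvectors and no vertex names.

### 3.2 Determinant Ratios and Edge Pairs

The two summands of $\mathcal L_1^{a,b}$ have orthogonal ranges. The second has the same positive eigenvalues as $\mathcal L_0^{a,a}$. Hence, the record determines the positive spectrum of $U^{a,b}$. Write $\operatorname{pdet}$ for the product of the positive eigenvalues, with empty product one. For $1\le a\le b\le N$, define
$$
p_a(b)=\begin{cases}\operatorname{pdet}U^{a,b}/\operatorname{pdet}U^{a-1,b},&\operatorname{rank}U^{a,b}>\operatorname{rank}U^{a-1,b},\\0,&\text{otherwise.}\end{cases}
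$$

Let $t_a(b)$ be the number of triangles of $K_b$ that contain $e_a$. For $a<b$, set
$$
\chi(a,b)=t_a(b)-t_a(b-1)\in\{0,1\}.
$$
Thus, $\chi(a,b)=1$ exactly when $e_a$ and $e_b$ lie in a triangle whose last side is $e_b$.

Primes denote the corresponding objects for a second cloud $X'$. In particular, $e'$ is the edge of $X'$ with the same label as $e$. The letter $C$ denotes absolute constants.

### 3.3 Monitoring Model and CUSUM Statistic

Let $(z_t)$ take values in a complete separable metric space $\mathcal X$. The $z_t$ may be raw observations or delay vectors. Their marginal law is $\mu_0$ before the change and $\mu_1$ after it. A window of $m$ consecutive points is a cloud, with ties broken lexicographically by position. Let $P_{k,m}$ be the law of its record in state $k$.

Write $\mu\cong\mu_1$ if an isometry between the supports carries $\mu$ to $\mu_1$. Define
$$
I_*=\inf\{\operatorname{KL}(\mu\|\mu_0):\mu\text{ is a probability measure on }\mathcal X,\ \mu\cong\mu_1\}.
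$$
In $\mathbb R^d$, this is an infimum over rigid motions of $\mu_1$.

For independent observations with post-change law $\mu$, Lorden's delay is
$$
\bar d_\mu(T)=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_{\nu,\mu}\bigl[(T-\nu+1)_+\mid z_1,\dots,z_{\nu-1}\bigr].
$$
Both the delay and the ARL $\mathbb E_\infty T$ are counted in observations.

The following procedure depends only on $\mu_0$ and $\mathcal A\ge1$. For each $m$, fix a countable algebra that generates the Borel sets of records. Enumerate the triples $(m_j,B_j,\theta_j)$, $j\ge1$, in which $B_j$ belongs to the algebra for $m_j$, the number $\theta_j>0$ is rational, and $P_{0,m_j}(B_j)\le e^{-\theta_j}$. Chart $j$ uses consecutive disjoint windows $Z_n^j$ of length $m_j$. Starting from $S_0^j=0$, it computes
$$
Y_n^j=\theta_j\mathbf 1\{\Phi(Z_n^j)\in B_j\}-\log2,\qquad S_n^j=\max\{0,S_{n-1}^j+Y_n^j\}.
$$
The alarm time $T_{\mathcal A}$ is the first time that some chart $j\le\mathcal A$ reaches $\log(2^j\mathcal A)$.

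## 4. Theory

### 4.1 The Inverse Theorem

**Theorem 1.** *Let $X$ and $X'$ be clouds with $m$ points. Suppose that*
$$
|p_a(b)-p'_a(b)|\le\tfrac14\qquad\text{for all }1\le a\le b\le N.\tag{1}
$$
*Then there is a bijection $\pi:X\to X'$ such that, for every $a$, the edge sets of $\pi(K_a)$ and $K'_a$ differ in at most $Cm^{2-1/500}$ edges.*

The same bijection works at all scales. Condition (1) holds when the spectra agree, and it also allows numerical error.

The proof is given in Appendix B. Its starting point is Proposition 2, which shows that $p_a(b)-p_a(b-1)$ is usually close to $\chi(a,b)$ once $e_a$ lies in many triangles.

**Corollary 1.** *If $\Phi(X)=\Phi(X')$, then there is a bijection $\pi$ such that, for every nondecreasing function $\varphi$,*
$$
\frac1N\sum_{\{x,y\}}\bigl|\varphi(d(x,y))-\varphi(d'(\pi x,\pi y))\bigr|\le Cm^{-1/500}\{\varphi(\varepsilon_N)-\varphi(\varepsilon_1)\}.
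$$

Indeed, the sum equals $\sum_{a<N}\{\varphi(\varepsilon_{a+1})-\varphi(\varepsilon_a)\}\,n_a^{\pi}$, where $n_a^\pi$ is the number of edges in which $\pi(K_a)$ and $K'_a$ differ.

### 4.2 Limits of Exact Recovery and of Coarser Summaries

**Proposition 1.** *The following statements hold.*

*(1) For every $m\ge5$, there are two non-isometric clouds with distinct distances and the same spectral record.*

*(2) For every $m$ divisible by six, there are two clouds with distinct distances and diameter at most $7$ with the following properties. Their Vietoris–Rips complexes are isomorphic at each scale, and their barcodes agree in every degree. Every bijection between them has mean distance distortion at least an absolute positive constant.*

*(3) There are laws $\mu_0\not\cong\mu_1$ on $\mathbb R^2$ such that, for every $m$, the laws of the full barcodes of $m$ independent points are within $2^{-m}$ in total variation.*

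The proof is given in Appendix B. Part (1) shows that Theorem 1 needs an error term. Part (2) shows that it needs positive eigenvalues at pairs $a<b$. Barcodes do not suffice even when they are combined with all ordinary combinatorial Laplacian spectra. Since $\mathcal L_0^{a,b}$ depends only on $K_b$, the theorem also fails if only degree zero is used.

### 4.3 Information Rate and Detection Bounds

**Theorem 2.** *Let $\mu_0$ and $\mu_1$ be Borel probability measures on $\mathcal X$.*

*(1) Suppose that $(z_t)$ is stationary and ergodic in each state and that $\mu_0\not\cong\mu_1$. Then the total variation distance between $P_{0,m}$ and $P_{1,m}$ tends to one.*

*(2) Suppose that the observations are independent. Then $\operatorname{KL}(P_{1,m}\|P_{0,m})\le mI_*$ for every $m$, and*
$$
\lim_{m\to\infty}\frac1m\operatorname{KL}(P_{1,m}\|P_{0,m})=I_*.
$$
*Moreover, $I_*>0$ if and only if $\mu_0\not\cong\mu_1$.*

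Part (1) applies to delay vectors of the stationary mixing processes considered by Nie and Yue. It is false for barcodes, by Proposition 1(3). The upper bound in part (2) holds for every statistic of the distance matrix. Thus, no such statistic has a higher information rate than the spectral record.

**Theorem 3.** *Suppose that the observations are independent and that $\mu_0$ is known. Then $\mathbb E_\infty T_{\mathcal A}\ge\mathcal A$. For every $\mu_1\not\cong\mu_0$,*
$$
\limsup_{\mathcal A\to\infty}\ \sup_{\mu\cong\mu_1}\frac{\bar d_\mu(T_{\mathcal A})}{\log\mathcal A}\le\frac1{I_*},
$$
*where $1/\infty=0$. Conversely, all stopping times $\tau_{\mathcal A}$ of the raw observations with $\mathbb E_\infty\tau_{\mathcal A}\ge\mathcal A$ satisfy*
$$
\liminf_{\mathcal A\to\infty}\ \sup_{\mu\cong\mu_1}\frac{\bar d_\mu(\tau_{\mathcal A})}{\log\mathcal A}\ge\frac1{I_*}.
$$

Both proofs are given in Appendix B. For example, let $\mu_0$ be standard Gaussian and let $\mu_1$ be any nondegenerate centred Gaussian law. Then $I_*=\operatorname{KL}(\mu_1\|\mu_0)$. In this case, the spectral procedure matches the first-order delay of the raw-data CUSUM that knows the new covariance.

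**Remark 1.** Suppose that the distances in a window are almost surely distinct in both states. The spectra at rational scale pairs then determine the record almost surely. Hence, the sets $B_j$ can be chosen to depend on finitely many fixed scale pairs. Each chart then uses a finite-range feature, obtained by concatenating untruncated PL features of Nie and Yue.

## 5. Discussion

The positive PL spectrum was introduced to add geometric information to persistent homology. Theorem 1 shows that, along the edge-by-edge filtration, it determines the whole filtration up to a vanishing fraction of edges. For independent data, the loss in information rate is therefore only the loss forced by isometry invariance.

Several questions remain. First, the exponent $1/500$ is not optimized, and the bound is not informative at practical window sizes. We do not know whether all but $o(m^2)$ distances are always determined exactly. Second, the procedure of Section 3.3 is not designed for efficient computation. It would be useful to know how many scale pairs are needed to approach $I_*$. Finally, the optimal delay is established only for independent observations. For dependent data, Theorem 2 gives separation without a rate.

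## Appendix A. Auxiliary Theoretical Results

Fix $b$, and let $\partial^*:C_1^b\to C_2^b$ be the adjoint boundary map. For $a\le b$, write
$$
\partial^*e_a=h_a+r_a,
$$
where $h_a$ is the orthogonal projection of $\partial^*e_a$ onto $\operatorname{span}\{\partial^*e_j:a<j\le b\}$. Set $c_a(b)=\|r_a\|^2$. Since $\|\partial^*e_a\|^2=t_a(b)$, we have $\|h_a\|^2=t_a(b)-c_a(b)$.

**Lemma 1.** *Let $\mathcal Z=\{z\in C_1^a\cap\partial C_2^b:\langle z,e_a\rangle=1\}$.*

*(a) If $\mathcal Z$ is empty, then $p_a(b)=c_a(b)=0$. Otherwise $p_a(b)=c_a(b)n_a(b)$, where $n_a(b)=\min_{z\in\mathcal Z}\|z\|^2\ge1$.*

*(b) $\sum_{a\le b}p_a(b)\le\sum_{a\le b}t_a(b)$.*

*(c) $t_a(a)\le p_a(a)\le t_a(a)+2$.*

***Proof.*** The vectors $r_b,\dots,r_1$ are obtained by Gram–Schmidt orthogonalization. Hence, the nonzero $r_j$ with $j\le a$ form an orthogonal basis of
$$
V_a=\{\xi\in\operatorname{im}\partial^*:\partial\xi\in C_1^a\}.
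$$
The map $\partial$ is a bijection from $V_a$ to $C_1^a\cap\partial C_2^b$. Thus, $U^{a,b}$ has rank $\dim V_a$, and its pseudo-determinant is the Gram determinant of the corresponding vectors $\partial r_j/\|r_j\|$.

The rank increases at $a$ exactly when $r_a\ne0$, and this holds exactly when $\mathcal Z$ is nonempty. In that case,
$$
p_a(b)=\operatorname{dist}(\partial r_a,\partial V_{a-1})^2/c_a(b).
$$
Since $\langle\partial r_a,e_a\rangle=c_a(b)$, we have $\mathcal Z=\partial r_a/c_a(b)+\partial V_{a-1}$. This proves (a).

The same formula gives $p_a(b)\le\|\partial r_a\|^2/\|r_a\|^2$. By orthogonality, the sum of these quotients is at most $\operatorname{tr}(\partial\partial^*)=\sum_at_a(b)$. This proves (b).

For $b=a$, we have $c_a(a)=t_a(a)$. If this number $t$ is positive, then $\partial\partial^*e_a/t$ belongs to $\mathcal Z$ and has squared norm $1+2/t$. This proves (c). ∎

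**Lemma 2.** *Insert the edges of a graph on at most $m$ vertices in any order. Let $f_e$ be the chain of least norm that is supported on $e$ and previously inserted edges and satisfies $\partial f_e=\partial e$. Then*
$$
\langle f_e,e\rangle=\|f_e\|^2\le1,\qquad\sum_e\|f_e\|^2\le2m\log m.
$$

***Proof.*** The minimizer is orthogonal to the cycle $e-f_e$, which gives the first claim. The number $\|f_e\|^2$ is the effective resistance of $e$ just after its insertion. By Kirchhoff's theorem, it is the fraction of maximal spanning forests that contain $e$.

At most $m-1$ insertions join two components, and they leave the number of maximal spanning forests unchanged. Any other insertion multiplies this number by $(1-\|f_e\|^2)^{-1}\ge\exp\|f_e\|^2$. The final number is at most $m^{m-2}$. Hence, the sum is at most $m-1+(m-2)\log m$. ∎

We call $f_e$ the *flow* of $e$ for the given insertion order.

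**Proposition 2.** *Let $0\le b_0\le N$ and $0<\eta\le1$, and set $s_a=\max\{a,b_0\}$. Every cloud satisfies*
$$
\sum_a|p_a(s_a)-t_a(s_a)|\le Cm^2\log m\tag{2}
$$
*and*
$$
\sum_{a:\,t_a(s_a)\ge\eta m}\min\Bigl\{m,\sum_{b>s_a}|p_a(b)-p_a(b-1)-\chi(a,b)|\Bigr\}\le C\eta^{-3/2}m^{5/2}\log m.\tag{3}
$$

***Proof.***

***Cones.*** For a 1-chain $f$ on edges that avoid a vertex $y$, define $y*f$ linearly by $y*[p,q]=[y,p,q]$. If $e=[u,v]$ avoids $y$ and $\partial f=\partial e$, then
$$
\partial(y*f)=f-[u,y]-[y,v].\tag{4}
$$
A triangle is a cone in three ways. Therefore, any such chains $f_y$ satisfy
$$
\Bigl\|\sum_yy*f_y\Bigr\|^2\le3\sum_y\|f_y\|^2.\tag{5}
$$

***Two families of flows.*** Let $\beta(e,y)$ be the label of the last side of the triangle $e\cup\{y\}$. For each $y$, insert the edges that avoid $y$ in increasing order of $\max\{\beta(\cdot,y),b_0\}$, breaking ties by label. Denote the flows by $g_{e,y}$. For each pair $(y,w)$, with $y=w$ allowed, insert the edges that avoid both vertices in increasing order of $\max\{\beta(\cdot,y),\beta(\cdot,w)\}$, again breaking ties by label. Denote these flows by $f_{e,y,w}$.

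Fix $e=e_a$, write $s=s_a$, and suppress $e$ in the notation. Let $Y=\{y\notin e:\beta(e,y)\le s\}$, so that $|Y|=t_a(s)$. For $y\in Y$, we have $\max\{\beta(e,y),b_0\}=s$. An edge inserted before $e$ in the order for $y$ therefore forms a triangle of $K_s$ with $y$. Its label is less than $a$, either by the tie rule or because that triangle appears before step $s=a$. Hence,
$$
g_y\in C_1^a,\qquad y*g_y\in C_2^s.
$$
Moreover, $y*f_{y,w}$ and $w*f_{y,w}$ belong to $C_2^b$ whenever $b\ge\max\{s,\beta(e,w)\}$.

Define
$$
G=\sum_{y\in Y}\|g_y\|^2,\qquad F_w=\sum_{y\in Y}\|f_{y,w}\|^2,\qquad Q_a=1+G+\frac1m\sum_{w\notin e}F_w.
$$
Lemma 2 gives
$$
\sum_aQ_a\le Cm^2\log m.\tag{6}
$$

***Size of the projection.*** Let $b\ge s$ and $W=\{w\notin e:\beta(e,w)\le b\}$. Then $\partial^*e=\sum_{w\in W}w*e$. Suppose that $\xi\in C_2^b$ satisfies $\partial\xi-\partial\partial^*e\in C_1^a$. Then $\xi-\partial^*e$ is orthogonal to $\partial^*e_j$ for all $j>a$. Thus, $h_a$ is also the projection of $\xi$, and $\|h_a\|\le\|\xi\|$.

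At $b=s$, equation (4) allows $\xi=\sum_{y\in Y}y*g_y$. Hence,
$$
0\le t_a(s)-c_a(s)\le3Q_a.\tag{7}
$$
Since $p_a\ge c_a$, Lemma 1(b) gives $\sum_{a\le b_0}|p_a(b_0)-t_a(b_0)|\le6\sum_aQ_a$. Lemma 1(c) handles $a>b_0$. This proves (2).

From now on, assume that $|Y|\ge\eta m$. For any $b\ge s$, take
$$
\xi=\frac1{|Y|}\sum_{w\in W}\sum_{y\in Y}\bigl(w*f_{y,w}-y*f_{y,w}+y*g_y\bigr).
$$
By (4), each summand has boundary $\partial(w*e)+g_y-e$. This choice is therefore allowed. Inequality (5) and the Cauchy–Schwarz inequality give
$$
\|h_a\|^2\le C\Bigl\{\frac{\sum_wF_w}{|Y|}+\frac{m\sum_wF_w}{|Y|^2}+\frac{m^2G}{|Y|^2}\Bigr\}\le\frac{CQ_a}{\eta^2}.\tag{8}
$$

***One-step increments.*** Let $b>s$. Restricting $r_a$ to the triangles of $K_{b-1}$ gives a competitor in the least-squares problem that defines $c_a(b-1)$. Hence, $c_a$ is nondecreasing. If $\chi(a,b)=1$, let $w*e$ be the new triangle on $e$. The restriction removes this coordinate, so
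$$
c_a(b)-c_a(b-1)\ge\langle r_a,w*e\rangle^2\ge1-2|\langle h_a,w*e\rangle|.
$$
The chain
$$
\xi_w=\frac1{|Y|}\sum_{y\in Y}\bigl\{w*f_{y,w}+y*(e-f_{y,w})\bigr\}\in C_2^b
$$
has the same boundary as $w*e$. It satisfies $\|\xi_w\|^2\le C(1+F_w)/(\eta m)$. Since $h_a\in\operatorname{im}\partial^*$, we have $\langle h_a,w*e\rangle=\langle h_a,\xi_w\rangle$.

Each $w$ occurs for at most one $b$. Write $\Delta_b=c_a(b)-c_a(b-1)-\chi(a,b)$. By (8), the negative parts of the $\Delta_b$ sum to at most
$$
\frac{C\sqrt{Q_a}}\eta\sum_w\Bigl(\frac{1+F_w}{\eta m}\Bigr)^{1/2}\le C\eta^{-3/2}m^{1/2}Q_a.
$$
On the other hand, $c_a(N)\le t_a(N)$ and (7) give $\sum_{b>s}\Delta_b\le3Q_a$. Therefore,
$$
\sum_{b>s}|\Delta_b|\le C\eta^{-3/2}m^{1/2}Q_a.\tag{9}
$$

***Passage to the determinant ratio.*** If $Q_a>\eta m/2$, then the term of (3) indexed by $a$ is at most $m\le2Q_a/\eta$.

Otherwise, some $y\in Y$ has $\rho=\|g_y\|^2\le Q_a/(\eta m)\le1/2$. The cycle $e-g_y$ is the boundary of $y*(e-g_y)$ in $K_s$. By Lemma 2, both its squared norm and its coefficient on $e$ equal $1-\rho$. Hence, $n_a(s)\le1/(1-\rho)\le1+2\rho$.

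For $b\ge s$, the function $n_a-1$ is nonincreasing with values in $[0,2\rho]$. The function $c_a$ is nondecreasing with values in $[0,m]$. Their product $p_a-c_a$ thus has total variation at most $4m\rho\le4Q_a/\eta$. Combining this bound with (9) and (6) proves (3). ∎

**Corollary 2.** *Suppose that $X$ and $X'$ satisfy (1). For $b_0$, $\eta$ and $s_a$ as above,*
$$
\#\{(a,b):t_a(s_a)\ge\eta m,\ b>s_a,\ \chi(a,b)\ne\chi'(a,b)\}\le C\eta^{-3/2}m^{5/2}\log m.
$$

***Proof.*** Each $a$ contributes at most $2m$ pairs. By (1) and (2), at most $C\eta^{-1}m\log m$ labels have $t_a(s_a)\ge\eta m$ and $t'_a(s_a)<\eta m/2$. Their contribution is within the bound.

For the other labels, apply (3) to both clouds with $\eta/2$. The increments of $p_a$ and $p'_a$ differ by at most $1/2$. Thus, each disagreement between $\chi$ and $\chi'$ contributes at least $1/2$ to the two inner sums together. ∎

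## Appendix B. Proofs of the Main Results

***Proof of Theorem 1.*** By enlarging $C$, we may assume that $m$ is large. Set
$$
\eta=m^{-1/11},\qquad\kappa=\eta\log m,\qquad R=\lceil\kappa^{-1/37}\rceil.
$$
Call $e_a$ *rich* if $t_a(a)\ge\eta m$. Divide the labels into $\lceil\eta^{-3}\rceil$ consecutive *blocks*, each of size at most $\eta^3m^2$. The *light end* of an edge of $X$ is the endpoint that lies on fewer edges of its block. Ties are resolved in a fixed way.

***Pairs shared by the two clouds.*** We claim that each of the following sets of pairs $a<b$ has at most $C\kappa m^3$ elements.

- $\mathcal E_1$: the edge $e_a$ is rich and $\chi(a,b)\ne\chi'(a,b)$.
- $\mathcal E_2$: $\chi(a,b)=1$, $\chi'(a,b)=0$, and the common vertex of $e_a$ and $e_b$ is the light end of $e_b$.

For $\mathcal E_1$, apply Corollary 2 with $b_0=0$.

For $\mathcal E_2$, apply it once for each block, with $b_0$ one less than the first label of the block. This accounts for at most $C\eta^{-9/2}m^{5/2}\log m=C\kappa m^3$ pairs. A remaining pair has $t_a(s_a)<\eta m$, where $s_a$ is computed from the block of $b$.

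Fix $a$, and consider the last block that contains a remaining $b$. Fewer than $\eta m$ remaining $b$ lie in earlier blocks, because each adds a triangle to $e_a$. In the last block, at most $2\eta m$ of the edges $e_b$ meet $e_a$ at a vertex that lies on at most $\eta m$ edges of the block. For every other remaining pair, both ends of $e_b$ lie on more than $\eta m$ edges of its block. A block has at most $2\eta^2m$ such vertices. There are thus at most $C\eta m^2$ such edges over all blocks, and each occurs in at most $2m$ pairs. The claim follows.

***Images of endpoints.*** For $v\in X$, let $H_v$ be the graph on $X'$ formed by the edges $(vx)'$, $x\ne v$. Let $\Pi(v;x)$ be an endpoint of $(vx)'$ of maximal degree in $H_v$.

Suppose that $(vx)'$ and $(vy)'$ meet at a vertex $o$ of degree $k$ and that $\Pi(v;x)\ne o$. Then the other endpoint of $(vx)'$ has degree at least $k$. For a given $o$, this leaves at most $\min\{k,2m/k\}\le\sqrt{2m}$ choices of $x$ and $k$ choices of $y$. Sum over $o$ and $v$. It follows that at most $Cm^{5/2}$ triples have $(vx)'$ meeting $(vy)'$ and $\Pi(v;x)\ne\Pi(v;y)$.

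Call a triangle of $X$ *regular* if its last side is rich, no two of its sides form a pair in $\mathcal E_1\cup\mathcal E_2$, and no ordering of its vertices is a triple of the kind just counted. At most $C\kappa m^3$ triangles are irregular. The definition gives the following rule.

> **(R)** Let $vxy$ be regular with last side $vy$. Suppose that $vx$ is rich or that $v$ is the light end of $vy$. Then $(vx)'$ and $(vy)'$ span a triangle with last side $(vy)'$, and $\Pi(v;x)=\Pi(v;y)$.

For $u\in X$, define $\pi_u:X\setminus\{u\}\to X'$ by $\pi_u(v)=\Pi(v;u)$. We also define the *$u$-anchor* of an edge $e$ that avoids $u$. If $e$ is the last side of the triangle $e\cup\{u\}$, the anchor is the light end of $e$. Otherwise, it is the endpoint of $e$ that lies on the last side. In both cases, (R) gives
$$
\Pi(v;x)=\pi_u(v)\quad\text{if $vx$ is rich, $v$ is its $u$-anchor, and $vxu$ is regular.}\tag{10}
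$$

***Reference points.*** Choose $R$ points of $X$ independently and uniformly, and call them *references*. Call an ordered pair $(v,y)$ *near* if no edge from $v$ to a reference is earlier than $vy$. The expected number of near pairs is at most
$$
m\sum_{j=0}^{m-1}(1-j/m)^R\le Cm^2/R.
$$
The expected number of irregular triangles that contain a reference is at most $CR\kappa m^2$. By Markov's inequality, we can fix references for which both bounds hold with larger constants.

For a reference $u$, let $X_u$ be the set of non-reference points whose earliest edge to a reference goes to $u$. Define $\pi=\pi_u$ on $X_u$.

***Near-injectivity.*** Call an edge *spoiled* if it contains a reference or forms an irregular triangle with one. There are at most $CR\kappa m^2$ spoiled edges. We first show that
$$
|E|\le C\sqrt{R\kappa}\,m\quad\text{if $E\subseteq X'$ and every rich edge $e$ with $e'\subseteq E$ is spoiled.}\tag{11}
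$$
By Lemma 1(c) and (1), $t'_a(a)\le t_a(a)+3$. Counting the triangles in $E$ by their last sides gives
$$
\binom{|E|}3\le|E|^2(\eta m+3)+|E|\,CR\kappa m^2.
$$
This proves (11).

Let $u$ be a reference. By (10), the complement of the image of $\pi_u$ satisfies the condition in (11). Hence, the image misses at most $C\sqrt{R\kappa}\,m$ points. The same bound then holds for $|X_u|-|\pi(X_u)|$ and for the number of points with several preimages under $\pi_u$.

Now let $u\ne w$ be references. Let $E$ consist of the points of $\pi(X_u)\cap\pi(X_w)$ that have exactly one preimage under each of $\pi_u$ and $\pi_w$. Suppose that a rich unspoiled edge $e$ has $e'\subseteq E$. By (10) and uniqueness of preimages, its $u$-anchor $p$ lies in $X_u$, and its $w$-anchor $q$ lies in $X_w$. Thus, $p\ne q$ and $e=pq$.

The edge $pu$ is earlier than $pw$, and $qw$ is earlier than $qu$. So the last of the five edges $pq,pu,pw,qu,qw$ is $pq$, $pw$ or $qu$. In the first case, both anchors are the light end of $pq$. In the second case, the $w$-anchor is $p$. In the third case, the $u$-anchor is $q$. Each case is a contradiction, so (11) applies to $E$.

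Summing over pairs of references shows that $\pi$ takes at least $m-CR^{5/2}\kappa^{1/2}m\ge m-Cm/R$ distinct values.

***Pairs of rich edges.*** For disjoint rich edges $e_i$ and $e_j$, let $\lambda$ be the last label among the edges spanned by $e_i\cup e_j$. Define $\lambda'$ in the same way from $e'_i\cup e'_j$. Call the pair *bad* if $\lambda'>\lambda$. We claim that there are at most $C\kappa m^4$ bad pairs.

The edges $e'_i$ and $e'_j$ meet for at most $m^3$ pairs. For any other bad pair, put $b=\lambda'$. Then $e'_b$ joins $e'_i$ to $e'_j$, and $\chi'(i,b)=\chi'(j,b)=1$. Since $b>\lambda$, the edge $e_b$ cannot meet both $e_i$ and $e_j$. Thus, after exchanging $i$ and $j$ if necessary, $(i,b)\in\mathcal E_1$. Given $(i,b)$, the edge $e'_j$ contains the endpoint of $e'_b$ outside $e'_i$. This leaves at most $m$ choices of $j$ and proves the claim.

***Few edges are lengthened.*** Divide the labels into $R$ consecutive *bands* of size at most $\lceil N/R\rceil$. Call an ordered pair $(v,y)$ of non-reference points *stretched* if it satisfies three conditions:

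- neither $(v,y)$ nor $(y,v)$ is near;
- $\pi(v)\ne\pi(y)$;
- the label of $\pi(v)\pi(y)$ lies in a later band than the label of $vy$.

Fix one band and two references $u,w$, possibly equal. Let $\mathcal F$ be the set of stretched pairs in $X_u\times X_w$ whose edge lies in this band. Write $|\mathcal F|=\alpha m^2$. Two applications of Jensen's inequality give at least $\alpha^9m^6$ tuples $(v_1,v_2,v_3,y_1,y_2,y_3)$ with $(v_i,y_j)\in\mathcal F$ for all $i,j$.

Discard a tuple if it has a repeated point, an irregular triangle, a spoiled edge, or a bad pair of edges among its six points. At most $CR\kappa m^6$ tuples are discarded. We show that none remains.

In a remaining tuple, let $vx$ be the last side of $v_1v_2v_3$, with $u$-anchor $v$. Let $yz$ be the last side of $y_1y_2y_3$, with $w$-anchor $y$. Both edges are rich by regularity. By (10),
$$
\pi(v)=\Pi(v;x)\in(vx)',\qquad\pi(y)=\Pi(y;z)\in(yz)'.
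$$
Let $f$ be the last of the six edges on $\{v,x,y,z\}$.

First suppose that $f$ joins $\{v,x\}$ to $\{y,z\}$. Then $f$ lies in the fixed band. Since $(vx,yz)$ is not bad, the label of $\pi(v)\pi(y)$ is at most that of $f$. Thus, $(v,y)$ is not stretched, a contradiction.

Otherwise, by symmetry, we may suppose that $f=vx$. The pairs $(v,y)$ and $(x,y)$ are not near, so $vu$ is earlier than $vy$ and $xu$ is earlier than $xy$. Hence, $vx$ is the last side of $vxu$, and its anchor $v$ is its light end. Applying (R) to $vxy$ and $vxz$ gives
$$
\Pi(v;y)=\Pi(v;z)=\Pi(v;x)=\pi(v).
$$
There are two cases for the triangle $vyz$.

1. Its last side is $yz$. The pairs $(y,v)$ and $(z,v)$ are not near, so $yz$ is also the last side of $yzw$. Thus, $y$ is its light end, and (R) gives $\Pi(y;v)=\Pi(y;z)=\pi(y)$. It follows that $\pi(v)\pi(y)=(vy)'$.
2. Its last side is $g\in\{vy,vz\}$. Since $yz$ is rich, (R) shows that $(yz)'$ and $g'$ span a triangle with last side $g'$. This triangle contains $\pi(y)$ and $\pi(v)$. So the label of $\pi(v)\pi(y)$ is at most that of $g$, which lies in the fixed band.

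In both cases, $(v,y)$ is not stretched. Hence, no tuple remains, and $\alpha^9\le CR\kappa$. Summing over bands and references bounds the number of stretched pairs by
$$
CR^3(R\kappa)^{1/9}m^2\le Cm^2/R.
$$

***Comparison at every scale.*** Define or change $\pi$ at no more than $Cm/R$ points so that it becomes a bijection. This affects at most $Cm^2/R$ edges. The bounds on near and stretched pairs show that at most $Cm^2/R$ edges are now sent to a later band.

Fix $a$. An edge of $K_a$ that is sent outside $K'_a$ either moves to a later band or lies in the band containing $a$. There are at most $Cm^2/R$ such edges. Both complexes have $a$ edges, so the symmetric difference is twice as large. Finally, $1/R\le m^{-1/407}(\log m)^{1/37}\le Cm^{-1/500}$. ∎

***Proof of Proposition 1.***

***Exact recovery.*** Take distinct distances in $[1,2]$, and exchange the two smallest to obtain $X'$. Both assignments are metrics. The complexes $K_a$ and $K'_a$ coincide for $a\ge2$. Each of $K_1$ and $K'_1$ has one edge and no cycle, so $\mathcal L_1^{1,b}$ has the single eigenvalue $2$. The records therefore agree.

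An isometry would preserve each of $e_3,\dots,e_N$. Every point lies on at least two of these edges, so the isometry would be the identity. The identity is not an isometry.

***Single-scale invariants and barcodes.*** Divide the points into equal groups $A_1,A_2,A_3$. Assign distances $4$, $5$ and $6$ to the pairs of groups $A_1A_2$, $A_1A_3$ and $A_2A_3$. Assign distance $1$ between two equal halves of $A_1$, and distance $0$ to all other pairs. Add distinct numbers from $[\sigma,2\sigma]$ to these $N$ values, where $0<\sigma<1/2$. This gives a metric space $X$ with distinct distances. Obtain $X'$ by exchanging the internal distances of $A_1$ and $A_2$ along a bijection, while keeping all distances between groups.

Up to scale $3$, this exchange is an isomorphism of filtrations. From scale $3$ onward, the filtrations coincide. At scale $3$, each complex is a disjoint union of three simplices, so no class of positive degree persists across that scale. In degree zero, persistent Betti numbers depend only on the larger complex. Hence, all persistent Betti numbers agree, and so do the barcodes.

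As $\sigma\to0$, the clouds approach two fixed four-point spaces, uniformly in $m$. In the first, the atoms of mass $1/6$ are at distances $4$ and $5$ from the atoms of mass $1/3$. In the second, these distances are $4$ and $6$. No coupling of the two spaces has zero mean distortion. By compactness of the set of couplings, the minimum is positive. A sufficiently small absolute $\sigma$ proves part (2).

***Laws of barcodes.*** Let $\zeta$ be uniform on $[-2,2]$. Let $\mu_0$ and $\mu_1$ be the laws of
$$
\bigl(\zeta,(|\zeta|-1)_+\bigr)\quad\text{and}\quad\bigl(\zeta,\operatorname{sign}(\zeta)(|\zeta|-1)_+\bigr).
$$
Their supports have diameters $4$ and $\sqrt{20}$, so $\mu_0\not\cong\mu_1$.

Both supports are graphs of 1-Lipschitz functions. Among any three points on such a graph, the outer pair is farthest apart. In each Vietoris–Rips complex, the leftmost vertex is therefore isolated or dominated by the next vertex. Deleting a dominated vertex preserves the homotopy type. By induction, every component is contractible. The barcodes are thus determined by the distances between consecutive points.

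Use the same $\zeta_1,\dots,\zeta_m$ for both samples. The consecutive distances agree whenever some $\zeta_i$ lies in $[-1,1]$. This event has probability $1-2^{-m}$. ∎

***Proof of Theorem 2.*** Let $\varphi(r)=r/(1+r)$. Define the Gromov–Wasserstein distance
$$
D(\mu,\mu')=\inf\mathbb E\bigl|\varphi(d(x,y))-\varphi(d'(x',y'))\bigr|.
$$
The infimum is over couplings of $\mu$ and $\mu'$, and $(x,x')$ and $(y,y')$ are independent draws from the coupling. For probability measures on complete separable metric spaces, $D$ satisfies the triangle inequality, and it vanishes exactly when $\mu\cong\mu'$ (Mémoli, 2011; Sturm, 2012). On $\mathcal X$, it is at most twice the Wasserstein distance for the bounded metric $\varphi\circ d$. It is therefore weakly continuous.

***Test sets.*** For $r>0$, let $B_{m,r}$ be the set of records of $m$-point clouds whose uniform measure is within $D$-distance $r$ of $\mu_1$. This set is Borel. Indeed, for each of the finitely many edge orders, the spectra are constant and the admissible scale vectors form a closed set.

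Let $\widehat\mu_m$ be the empirical measure of a window $Z$. By the ergodic theorem, $\widehat\mu_m\to\mu_k$ weakly almost surely in state $k$. Hence, $P_{1,m}(B_{m,r})\to1$. For all large $m$, Corollary 1 gives the deterministic implication
$$
\Phi(Z)\in B_{m,r}\quad\Longrightarrow\quad D(\widehat\mu_m,\mu_1)\le2r.\tag{12}
$$
If $2r<D(\mu_0,\mu_1)$, then $P_{0,m}(B_{m,r})\to0$. This proves part (1).

***Upper bound.*** If $\mu\cong\mu_1$, then independent samples from these laws have equally distributed distance matrices. Data processing gives $\operatorname{KL}(P_{1,m}\|P_{0,m})\le m\operatorname{KL}(\mu\|\mu_0)$. Take the infimum over $\mu$.

***Lower bound.*** We use Sanov's theorem in the following form (Dembo and Zeitouni, 1998, Section 6.2). The sublevel sets of $\operatorname{KL}(\cdot\|\mu_0)$ are weakly compact. For every weakly closed set $\mathcal M$,
$$
\limsup_m\frac1m\log\mathbb P_\infty(\widehat\mu_m\in\mathcal M)\le-\inf_{\mu\in\mathcal M}\operatorname{KL}(\mu\|\mu_0).
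$$

Compactness shows that $I_*$ is attained when it is finite. Thus, $I_*=0$ exactly when $\mu_0\cong\mu_1$.

Fix $0<I<I_*$. The continuous function $D(\cdot,\mu_1)$ is positive on the compact set $\{\operatorname{KL}(\cdot\|\mu_0)\le I\}$. For small $r$, the infimum of the divergence over $\{D(\cdot,\mu_1)\le2r\}$ therefore exceeds $I$. By (12) and Sanov's theorem,
$$
P_{0,m}(B_{m,r})\le e^{-mI}\ \text{ for all large }m,\qquad P_{1,m}(B_{m,r})\to1.\tag{13}
$$
Data processing for the indicator of $B_{m,r}$ now gives
$$
\operatorname{KL}(P_{1,m}\|P_{0,m})\ge mI\,P_{1,m}(B_{m,r})-\log2.
$$
Divide by $m$, let $m\to\infty$, and then let $I\uparrow I_*$. ∎

***Proof of Theorem 3.***

***ARL bound.*** Write $T=T_{\mathcal A}$. We may assume that $\mathbb E_\infty T<\infty$. The choice of the triples gives $\mathbb E_\infty e^{Y_n^j}\le1$. Define the Shiryaev–Roberts statistic by $V_0^j=0$ and $V_n^j=(1+V_{n-1}^j)e^{Y_n^j}$. Then $V_n^j-n$ is a supermartingale for the filtration $\sigma(z_1,\dots,z_{nm_j})$, and $\lceil T/m_j\rceil$ is a stopping time for this filtration. Optional stopping and Fatou's lemma give
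$$
\mathbb E_\infty V^j_{\lceil T/m_j\rceil}\le\mathbb E_\infty T.
$$
If chart $j$ alarms at time $T$, then $V^j_{\lceil T/m_j\rceil}\ge2^j\mathcal A$. This event thus has probability at most $2^{-j}\mathbb E_\infty T/\mathcal A$. Summing over $j$ gives $\mathbb E_\infty T\ge\mathcal A$.

***Delay upper bound.*** Fix $0<I<I'<I''<I_*$ with $I'$ rational. Apply (13) with $I''$. Any Borel set can be approximated in $(P_{0,m}+P_{1,m})$-measure by sets of a generating algebra. Hence, for a sufficiently large $m$, some enumerated triple has $m_j=m$, $\theta_j=mI'$ and
$$
\mathbb E_{\mu_1}Y_n^j=mI'P_{1,m}(B_j)-\log2\ge mI.
$$
The same mean holds under every $\mu\cong\mu_1$.

The first window of chart $j$ that lies entirely after the change starts within $m$ observations. From then on, $S_n^j$ dominates the sum of the new increments. These increments are independent of the past, mutually independent, and at most $\theta_j$. For $\mathcal A\ge j$, Wald's identity gives
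$$
\sup_{\mu\cong\mu_1}\bar d_\mu(T_{\mathcal A})\le m+\frac{\log(2^j\mathcal A)+\theta_j}{I}.
$$
Divide by $\log\mathcal A$, let $\mathcal A\to\infty$, and then let $I\uparrow I_*$.

***Delay lower bound.*** There is nothing to prove if $I_*=\infty$. Otherwise, choose $\mu\cong\mu_1$ with $\operatorname{KL}(\mu\|\mu_0)=I_*\in(0,\infty)$. Lorden (1971) proved that, for independent observations, the infimum of $\bar d_\mu(\tau)$ over stopping times with $\mathbb E_\infty\tau\ge\mathcal A$ is $\{1+o(1)\}\log\mathcal A/\operatorname{KL}(\mu\|\mu_0)$. This gives the stated bound. ∎
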